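# On the Worst-Case Radius of Multiple Threshold Decoding of LDPC Codes over GF(q)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the majority decoder of Frolov and Zyablov with the full set of thresholds. The codes are LDPC codes over GF(q) of column weight $\ell$ in which every error of weight $0<W\le W^*$ violates more than $W\ell/2$ checks. The known lower estimate on the decoding radius tends to $0.63W^*$ as $\ell$ grows. We prove that the unchanged decoder corrects $0.7363W^*$ errors for all $q$ and $\ell$, provided $W^*$ is large. For every $q$ and all large $\ell$ we construct such codes on which it fails on fewer than $0.7401W^*$ errors. We also consider Tanner graphs in which sets of at most $K$ symbols expand by more than $(1-\varepsilon)\ell$. For large $K$ and small $\varepsilon$ the worst-case radius of the decoder on these graphs is $\big(\frac{2}{9\varepsilon}-\frac19+O(\varepsilon)\big)K$.

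## I. Introduction

This paper deals with the multiple threshold majority decoder for LDPC codes [2], [3] over $\mathbb F_q$, proposed by Frolov and Zyablov [1]. It extends a binary algorithm of Kovalev [4] and refines the single threshold decoders of [5]–[7]. The analysis in [1] uses one property of the code: errors of weight $W\le W^*$ have syndrome weight above $W\ell/2$. It gives the radius $\alpha^{(S)}W^*$ for one threshold and $\alpha^{(M)}W^*$ for all thresholds, where $\alpha^{(S)}\to1/2$ and $\alpha^{(M)}\to2^{-2/3}\approx0.63$ as $\ell\to\infty$. Both are lower estimates, and we ask how far they can be raised.

The closest other work is that of Chen, Cheng, Li and Ouyang [8], who improved on Viderman [9]. They consider binary codes under the stronger assumption that sets of at most $K$ symbols expand by $(1-\varepsilon)\ell$, with $\varepsilon<1/4$. Their decoders combine guessing, flipping and erasure decoding. They reach the radius $\frac{3}{16\varepsilon}K$, and $\frac{\sqrt2-1}{2\varepsilon}K$ for small $\varepsilon$. These are the best published estimates known to us for that class.

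We obtain three results. First, under the assumption of [1] and for large $W^*$, we raise the constant for the full set of thresholds to $0.7363$. Second, we estimate the radius of the same decoder on expanders over any finite field. For every $\varepsilon\le0.19$ and large $K$ the estimate exceeds those of [8]. Third, for large $\ell$ we construct codes which nearly match both estimates. They show that $0.7363$ cannot be replaced by $0.7401$, and that the limit $1/2$ for a single threshold is exact. We do not close the gap between $0.7363$ and $0.7401$.

## II. Preliminaries

Let $\mathbf H$ be a parity-check matrix over $\mathbb F_q$ with $N$ columns, each of Hamming weight $\ell$. The code is $(\ell,n_0)$-regular if in addition all rows have weight $n_0$. By $x$ we denote the current error vector, by $|x|$ its weight, and by $x_A$ the vector equal to $x$ on $A$ and to zero elsewhere. The assumption of [1] is
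$$|\mathbf Hx|>\frac{\ell|x|}{2}\qquad\text{for }0<|x|\le W^*,\tag{1}$$
where $W^*$ is an integer. Put
$$Q(x)=|x|-|\mathbf Hx|/\ell .$$
Then (1) reads $Q(x)<|x|/2$. Zeroing a non-zero coordinate lowers $Q$ by an amount between $0$ and $2$.

Let $\Gamma(Z)$ be the set of checks adjacent to a set $Z$ of symbols. The Tanner graph is a *$(K,\varepsilon)$-expander* if $|\Gamma(Z)|>(1-\varepsilon)\ell|Z|$ for $0<|Z|\le K$. At least $2|\Gamma(Z)|-\ell|Z|$ checks have exactly one neighbor in $Z$. So a $(K,1/4)$-expander satisfies (1) with $W^*=K$.

A *replacement* changes one symbol. Its *gain* is the resulting decrease of the syndrome weight, and its *normalized gain* $g$ is the gain divided by $\ell$. A replacement changes $Q$ by $g$ plus the change of $|x|$.

A *run* consists of phases $\theta=\ell-1,\dots,0$. In phase $\theta$, replacements of gain greater than $\theta$ are made one at a time, in any order, until none is left. The run succeeds if it ends with $x=0$. Algorithm 2 of [1] with all thresholds performs a run. So does the greedy decoder, which always takes a largest positive gain.

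It is convenient to attach a continuous *level* $h$ to a run. Phase $\theta$ takes place at the level $1+(\theta+1)/\ell$. After it, the level descends continuously to $1+\theta/\ell$. We may start from any level $h\ge2$, and we finish at $h=1$. Two rules hold:

* **(R1)** A replacement made at level $h$ has $g\ge h-1$.
* **(R2)** While the level is descending, every possible replacement has $g\le h-1$.

## III. Decoding radius under the syndrome condition

We start by recalling the known estimate.

**Theorem 1 ([1, Section IV]).** *Under (1), the decoder with all thresholds corrects $\alpha^{(M)}W^*$ errors, where*
$$\alpha^{(M)}=\prod_{i=0}^{\ell-1}\frac{\ell+3i+2}{\ell+3i+3}.$$

Its proof averages the gain over all current errors and applies (1) to the vectors the decoder visits. We average over original errors only, and we apply (1) to random subvectors, which the decoder need not visit. The use of random subsets is borrowed from the size-expansion tradeoff of [8].

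**Lemma 1.** *Assume (1). Let $y$ have independent coordinates, at most $W$ of which are random, and let $\mathbb E|y|\le W^*$. Then $\mathbb EQ(y)\le(W^*+\sqrt W)/2$.*

*Proof.* Zeroing surplus coordinates gives $Q(y)\le W^*/2+2(|y|-W^*)^+$. The mean of the last term is at most $\mathbb E\big||y|-\mathbb E|y|\big|\le\sqrt{\operatorname{Var}|y|}\le\sqrt W/2$. ∎

Part (i) of the next lemma extends [1, Lemma 2], which corresponds to $A=\operatorname{supp}x$.

**Lemma 2.** *Let $A\subseteq\operatorname{supp}x$.*

*(i) If $g_i$ is the normalized gain of zeroing $x_i$, then*
$$\sum_{i\in A}g_i\ge|A|-Q(x_A)-Q(x).$$

*(ii) Let $y$ be obtained from $x$ by keeping each coordinate in $A$ independently with probability $p$ and zeroing it otherwise. Then*
$$\mathbb EQ(y)\ge pQ(x)-p(1-p)Q(x_A).$$

*Proof.* We multiply by $\ell$ and compare the contributions of one check. Let it have $k$ neighbors in $A$ and $j$ in $\operatorname{supp}x\setminus A$. Let $\sigma,\sigma_A\in\{0,1\}$ indicate whether $x$ and $x_A$ violate it. It contributes $k+j-\sigma$ to $\ell Q(x)$ and $k-\sigma_A$ to $\ell Q(x_A)$.

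(i) The contribution to the right side is $\sigma+\sigma_A-k-j$. If $\sigma=0$, the contribution to the left side is $-k$, and $\sigma_A\le j$. If $\sigma=1$, the contribution to the left side is non-negative. The one to the right side is then positive only for $k=1$, $j=0$, and in that case both equal $1$.

(ii) Let $P$ be the probability that $y$ violates the check. We need
$$P\le p\sigma+(1-p)j+p(1-p)(k-\sigma_A).$$
For $k=0$ this follows from $P=\sigma\le j$. For $k\ge1$ there are four cases.

* If $\sigma=1$ and $j\ge1$, the right side is at least $1$.
* If $\sigma=1$ and $j=0$, then $P\le1-(1-p)^k\le p+p(1-p)(k-1)$.
* If $\sigma=0$ and $j\ge1$, then $P\le1-p^k\le(1-p)+p(1-p)(k-1)$.
* If $\sigma=0$ and $j=0$, then $\sigma_A=0$. Arrange the $k$ symbols in a cycle. A violation requires a kept symbol followed by a zeroed one, so $P\le kp(1-p)$. ∎

Now fix a run which starts with $W$ errors. For the analysis only, we maintain a random set $A\subseteq\operatorname{supp}x$. Initially it is the whole support, and nothing ever enters it. A symbol leaves $A$ when it is corrected. When a symbol of $A$ receives another wrong value, it leaves with probability $1/2$, by an independent coin.

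At each moment put
$$n=\mathbb E|A|,\qquad a=\mathbb EQ(x_A),\qquad w_p=|x|-(1-p)n .$$
Let $y_p$ be the vector of Lemma 2(ii) for this random $A$. Its coordinates are independent, at most $W$ of them are random, and $\mathbb E|y_p|=w_p$.

**Lemma 3.** *Consider a moment with level $\bar h$. Let $0<p\le1$ and let $\kappa$ satisfy*
$$2-\bar h\le\kappa\le p\bar h,\qquad h_0:=\frac{2\kappa}{p(2-p)}\ge\bar h .$$
*Suppose that either $\kappa=p\bar h$, or all normalized gains at this moment are at most $\bar h-1$. Then*
$$\mathbb EQ(y_p)\ge\kappa w_p-W\Big[\kappa p+p\bar h-p^2-\kappa+\kappa\ln\frac{h_0}{\bar h}\Big].\tag{2}$$

*Proof.* We start the level at $h_0$. If $h_0<2$, this means replacing $h$ by $\min(h,h_0)$, which preserves (R1) and (R2). For $\bar h\le h\le h_0$ let
$$\psi(h)=p-\kappa/h\ge0,\qquad\varphi(h)=\int_{\bar h}^h\psi .$$
With $Q=Q(x)$, consider the potential
$$L=pQ-p(1-p)a-\kappa w_p+n\varphi(h)+\psi(h)\big((2-h)n-a-Q\big).$$
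We show that $L$ does not decrease up to the given moment.

Suppose first that the level is descending. By Lemma 2(i) and (R2),
$$(2-h)n-a-Q\le0.\tag{3}$$
Hence $\partial L/\partial h=\psi'(h)\big((2-h)n-a-Q\big)\le0$, as required.

At a fixed level we have
$$L=\frac\kappa hQ-\kappa|x|-ba+cn,$$
where $b=p(1-p)+\psi(h)\ge0$ and
$$c=\frac{2\kappa(h-1)}h+\big[\varphi(h)+(2-h)p-\kappa p\big].$$
The last bracket is non-positive at $\bar h$ and has derivative $-\kappa/h$. So $c\le2\kappa(h-1)/h$. Consider a replacement of symbol $i$, which has $g\ge h-1\ge0$, and condition on the set $A$ before it.

* *A new error is introduced.* Then $x_A$ is unchanged, and $L$ changes by $\frac\kappa h(1+g)-\kappa\ge0$.
* *An error is corrected.* The first two terms grow by $\frac\kappa h(g-1)+\kappa\ge2\kappa(h-1)/h$. If $i\notin A$, nothing else changes. If $i\in A$, then $|A|$ falls by $1$ and $Q(x_A)$ does not grow.
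* *A wrong value is replaced by another wrong value.* The first two terms grow by at least $\kappa(h-1)/h$. If $i\notin A$, nothing else changes. If $i\in A$, then $|A|$ falls by $1/2$ on average. The two possible successors of $x_A$ differ exactly in position $i$, so every check of $i$ is violated by at least one of them. Thus $|\mathbf Hx_A|/\ell$ falls by at most $1/2$ on average, and the mean of $Q(x_A)$ does not grow.

By the bound on $c$, the potential does not decrease in any of these cases.

Initially $n=|x|=W$, $a=Q$ and $\kappa/h_0=b=p-p^2/2$. So the terms in $Q$ and $a$ cancel, and
$$L=W\big(\varphi(h_0)+(2-h_0)p^2/2-\kappa p\big).$$
This is $-W$ times the bracket in (2). At the given moment $\varphi(\bar h)=0$, and either $\psi(\bar h)=0$ or (3) holds. Lemma 2(ii) then gives $L\le\mathbb EQ(y_p)-\kappa w_p$. ∎

The following function appears in both our lower and upper estimates:
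$$\Lambda(p)=p+\ln\frac2{2-p}.$$

**Theorem 2 (Syndrome condition).** *Let a code over $\mathbb F_q$ satisfy (1), and let*
$$\lambda=\frac14+\frac94\ln\frac{18}{11}=1.35807\ldots$$
*If $\lambda W+2\sqrt W+3\le W^*$, then every run starting with $W$ errors succeeds.*

*Proof.* Put $p_0=9/11$. Let $T$ be the last moment with level $1.1$. At $T$ all normalized gains are at most $0.1$, so Lemma 3 applies with $\kappa=0.9$ and any $p\in[p_0,1]$. With $v=p(2-p)\in[117/121,1]$, the bracket in (2) equals
$$v-0.9+0.9\ln\frac{18}{11v}.$$
It increases with $v$ and equals $0.4\lambda$ at $v=1$. So at $T$
$$\mathbb EQ(y_p)\ge0.9\,w_p-0.4\lambda W.\tag{4}$$

Observe that (4) cannot hold, at any moment, together with $W^*-1<w_p\le W^*$. Otherwise Lemma 1 would give $W^*\le\lambda W+1.25\sqrt W+2.25$.

We claim that $w_{p_0}\le W^*-1$ up to $T$. If not, take the first moment at which this fails, and let $\bar h\ge1.1$ be its level. A replacement raises $w_{p_0}$ by at most $1$, so $w_{p_0}\le W^*$ at that moment. Lemma 3 with $\kappa=p_0\bar h\ge0.9$ gives
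$$\mathbb EQ(y_{p_0})\ge p_0^2W+\kappa\big(w_{p_0}-\Lambda(p_0)W\big).$$
Since $\Lambda(p_0)<1.345<\lambda$, the coefficient of $\kappa$ is positive, and we may lower $\kappa$ to $0.9$. The right side then becomes that of (2) for $\bar h=1.1$ and $\kappa=0.9$. So (4) holds, contrary to the observation.

Next, $|x|<W^*$ at $T$. Otherwise $w_{p_0}<W^*\le w_1$, so $w_p=W^*$ for some $p\in[p_0,1]$, again contrary to the observation.

Finally, (4) with $p=1$ shows that at $T$
$$|\mathbf Hx|/\ell\le0.1|x|+0.4\lambda W<W^*/2 .$$
The syndrome weight only decreases, and $|x|$ changes by at most $1$ per step. By (1), $|x|$ cannot reach $W^*$ after $T$. At the end of the run no gain is positive, so Lemma 2(i) with $A=\operatorname{supp}x$ gives $Q(x)\ge|x|/2$. By (1), $x=0$. ∎

**Corollary 1.** *If $W^*=\omega^*N$ with $\omega^*>0$ fixed and $N\to\infty$, the relative decoding radius satisfies $\rho^{(M)}\ge\omega^*/\lambda>0.7363\,\omega^*$.*

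## IV. Decoding radius on expanders

For small $\varepsilon$ the decoder corrects many more than $K$ errors. To see this we follow the set of all symbols it has ever changed. This set grows like the set of suspicious symbols in [8], [9], but here it serves only the analysis.

**Theorem 3 (Expanders).** *Let $0<\tau\le0.38$, $p=\tau(2-\tau)$, $\mu=p+\tau$ and $\varepsilon<p^2/(2\mu)$. Let the Tanner graph of a code over $\mathbb F_q$ be a $(K,\varepsilon)$-expander, with $K$ large in terms of $\tau$ and $\varepsilon$. Then every run starting with at most $K/\mu$ errors succeeds.*

*Proof.* Take a failing run with the least initial weight $W$, and suppose $W\le K/\mu$. Since $\varepsilon<1/4$, Theorem 2 gives $W\ge K/2$, so $W$ is large. Whenever the level is descending we have $|x|\ge W$, because the remainder of the run is itself a failing run.

Let $E$ be the initial support. Let $j_1,j_2,\dots$ be the symbols outside $E$ in the order of their first replacement, made at levels $h_1\ge h_2\ge\dots$. Put $E_t=E\cup\{j_1,\dots,j_t\}$. We use the following notation:

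* $m_t$ is the fraction of the checks of $j_t$ which lie in $\Gamma(E_{t-1})$, and $M_t=m_1+\dots+m_t$;
* $u_i(t)$, for $i\in E$, is the fraction of the checks of $i$ with no other neighbor in $E_t$, and $U_t=\sum_{i\in E}u_i(t)$.

The first replacement of $j_t$ violates all its checks outside $\Gamma(E_{t-1})$, which were satisfied before. So (R1) gives $m_t\ge h_t/2$. Also, $u_i(t)$ does not increase with $t$, and $U_t\ge U_0-M_t$.

Consider a moment with level $h\le2$ at which exactly $t$ outside symbols have been changed. We claim that
$$Y_t:=U_0-2M_t\le\frac h2(W-t).\tag{5}$$
Let $h/2<u<1$, where $2u$ is not the level of a phase. When the level passed $2u$, the number of changed outside symbols was $t(u)=\#\{r\le t:h_r>2u\}$. As $|x|\ge W$, at most $t(u)$ symbols of $E$ were correct then. Zeroing any other symbol $i\in E$ had normalized gain at least $2u_i(t(u))-1$, so (R2) gives $u_i(t(u))\le u$. Therefore $\#\{i:u_i(t)>u\}\le t(u)$. Integrating over $u$, we get
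$$U_t\le\frac h2W+\sum_{r\le t}\frac{h_r-h}2\le\frac h2(W-t)+M_t,$$
and (5) follows.

Let $t_1=\lceil\tau W\rceil$. Let $t_0$ be the smaller of $t_1$ and the total number of changed outside symbols. If $t_0<t_1$, extend $M_t$ and $Y_t$ formally by $m_t=1/2$ for $t_0<t\le t_1$. Then
$$Y_t\le m_{t+1}(W-t)\qquad\text{for all }t<t_1 .$$
For $t<t_0$ this is (5) just before $j_{t+1}$ is first changed. For $t=t_0<t_1$ it is (5) at the end of the run, where $h=1$. After that the left side falls by $1$ per step and the right side by $1/2$.

Hence $Y_{t+1}\le Y_t\big(1-\frac2{W-t}\big)$, and
$$Y_{t_1}\le U_0\prod_{t<t_1}\Big(1-\frac1{W-t}\Big)^2\le(1-\tau)^2U_0=(1-p)U_0.$$
With $M=M_{t_0}$ and $d=(t_1-t_0)/W$ this says
$$2M+dW\ge pU_0.\tag{6}$$

Let $Z$ contain $j_1,\dots,j_{t_0}$, and each symbol of $E$ independently with probability $p'=p+d$. Here $p'\le\mu+1/W<1$, and $\mathbb E|Z|\le\mu W+1\le K+1$. Put $C(Z)=|Z|-|\Gamma(Z)|/\ell$. Expansion gives $C(Z)\le\varepsilon|Z|+(|Z|-K)^+$, so
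$$\mathbb EC(Z)\le\varepsilon\mu W+\sqrt W+2.\tag{7}$$

Now we estimate $\mathbb EC(Z)$ from below. A check with $k\ge2$ neighbors in $E$ contributes $kp'-1+(1-p')^k\ge kp'^2/2$ to $\ell\,\mathbb EC(Z\cap E)$. This inequality is an equality for $k=2$ and follows by induction for larger $k$. The numbers $k$ of these checks sum to $\ell(W-U_0)$. When $j_t$ is added, each check counted in $m_t$ is already covered with probability at least $p'$. Using (6), we obtain
$$2\,\mathbb EC(Z)\ge p'^2(W-U_0)+2p'M\ge p^2W+2d\Big[p(W-U_0)+M-\frac{pW}2\Big].$$
If $d>0$, then $U_0\le2M+(W-t_0)/2$ by (5), and $M\le t_0$. So the bracket is at least $M(1-3p/2)$, which is non-negative because $p<2/3$. In all cases $\mathbb EC(Z)\ge p^2W/2$. For large $W$ this contradicts (7). ∎

## V. Upper estimates on the decoding radius

We now build codes on which the decoder only introduces errors. As in the minimum distance example of [8], the edge-vertex incidence graph of a suitable graph is combined with a large expander. Our graph consists of the erroneous symbols $E$ and of layers $F_1,\dots,F_k$ of correct symbols which the decoder will change.

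**Lemma 4.** *Let $0<\delta\le1$ and $n_0>\ell\ge44/\delta^2$. Let $m\ge0$ and $k\ge1$ be integers with $m+k=\lceil\ell/2\rceil$, and let $D_1,\dots,D_k\in(\ell/2,\ell]$ be integers. For infinitely many $W$ there is an $(\ell,n_0)$-regular Tanner graph with $N=\Theta(W)$ symbols, and a multigraph $G$ on a set $V=E\sqcup F_1\sqcup\dots\sqcup F_k$ of its symbols, with the following properties.*

1. *$|E|=W$. In $G$, a vertex of $E$ has $m$ edges inside $E$ and one edge to each $F_r$. A vertex of $F_r$ has $D_r$ edges, all going to $E$.*
2. *Each edge of $G$ corresponds to its own check, whose neighbors in $V$ are the two ends of the edge. Every other check has at most one neighbor in $V$.*
3. *A symbol outside $V$ has at most one check in $\Gamma(V)$.*
4. *If $|Z|\le2W$, then $\ell|Z|-|\Gamma(Z)|\le e^*(Z)+\delta\ell|Z|$, where*
$$e^*(Z)=\frac{m|Z\cap E|^2}{2W}+\frac{|Z\cap E|}W\sum_rD_r|Z\cap F_r| .$$

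*Proof.* Let $W$ be a large multiple of $2n_0\prod_rD_r$. Join two halves of $E$ by $m$ random perfect matchings. For each $r$, partition $E$ at random into blocks of size $D_r$, labeled by the vertices of $F_r$, and join each block to its label. All choices are uniform and independent. Since $D_r\ge k$, we have $|V|\le2W$.

Let $Z\subseteq V$ have size $z\ge1$. The number $e(Z)$ of edges inside $Z$ is a sum of independent hypergeometric variables, and its mean is at most $e^*=e^*(Z)\le\ell z^2/W$. If $e^*=0$, then $e(Z)=0$. Otherwise we use that the moment generating function of a hypergeometric variable is at most that of the corresponding binomial one [10, Theorem 4]. For $\Delta=\delta\ell z$ the Chernoff bound gives
$$\Pr[e(Z)\ge e^*+\Delta]\le\Big(1+\frac\Delta{e^*}\Big)^{-\Delta/2}\le\Big(1+\frac{\delta W}z\Big)^{-\delta\ell z/2}\le\Big(\frac{z}{22W}\Big)^z.$$
The last step is Bernoulli's inequality. There are at most $(2\mathrm eW/z)^z$ sets of size $z$, and $\sum_{z\ge1}4^{-z}<1$. So we can fix $G$ with $e(Z)\le e^*(Z)+\delta\ell|Z|$ for all $Z\subseteq V$.

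Create a check for every edge of $G$. Add checks of degree one until all symbols of $V$ have degree $\ell$. Then $\ell|Z|-|\Gamma(Z)|=e(Z)$ for $Z\subseteq V$. To give these checks degree $n_0$ we need $n_0J$ more edges. Here $J\le2\ell W$ is an integer, because $n_0$ divides $|V|$.

We use the standard expansion property of random regular graphs (see [11, Ch. 8]). There is $\gamma=\gamma(\ell,n_0)>0$ such that, for every large multiple $N_0$ of $n_0$, some simple $(\ell,n_0)$-regular graph with $N_0$ symbols has $|\Gamma(B)|\ge(\ell-2)|B|$ whenever $|B|\le\gamma N_0$. Take $N_0$ to be a large constant multiple of $W$. Then $\gamma N_0\ge2W$, and we can greedily choose $J$ checks of this graph with disjoint neighborhoods. Delete them, and attach the $n_0J$ freed edges to the checks of $V$.

The resulting graph is regular and has properties 1–3. A set $B$ of at most $2W$ new symbols keeps at least $(\ell-3)|B|$ checks outside $\Gamma(V)$. As $3\le\delta\ell$, property 4 follows. ∎

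We make this graph a code over $\mathbb F_q$. In the check of an edge of $G$, its two ends get the coefficients $1$ and $-1$. All other coefficients are $1$.

Let $F=\bigcup_rF_r$, and let $x$ be the indicator vector of $E\cup B$ with $B\subseteq F$. The check of an edge is violated exactly when the edge has an end in $F\setminus B$. This gives the following list of gains.

* **(G1)** For $j\in F_r\setminus B$, setting $x_j=1$ has gain $2D_r-\ell>0$. No other value has positive gain.
* **(G2)** A symbol of $E$ with $s$ neighbors in $F\setminus B$ lies in $\lfloor\ell/2\rfloor+s$ violated checks. Its gains are at most $2(\lfloor\ell/2\rfloor+s)-\ell$.
* **(G3)** For any other symbol more than half of the checks are satisfied, so its gains are negative.

**Theorem 4 (Single threshold).** *Let $0<\beta<2$. For all large $\ell$, all $n_0>\ell$ and all $q$, there are arbitrarily long $(\ell,n_0)$-regular codes satisfying (1) with $W^*=\lfloor\beta W\rfloor=\Theta(N)$, on which the single threshold decoder [1, Algorithm 1 with $\theta=0$] fails on an error of weight $W$.*

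*Proof.* Apply Lemma 4 with $m=0$ and all $D_r=\lfloor\ell/2\rfloor+1$. For $|Z|\le\beta W$,
$$e^*(Z)\le\Big(\frac\ell2+1\Big)\frac{|Z|^2}{4W}\le\Big(\frac\beta8+\frac1{2\ell}\Big)\ell|Z|.$$
So for small $\delta$ and large $\ell$ the graph is a $(\lfloor\beta W\rfloor,1/4)$-expander. Number the symbols of $F$ first, and start from the indicator of $E$. By (G1) the first pass corrupts all of $F$. By (G2) and (G3) no gain is positive after that. ∎

**Theorem 5 (Multiple thresholds).** *Let $0<p<1$ and $\varepsilon>p^2/(2\Lambda(p))$. For all large $\ell$, all $n_0>\ell$ and all $q$, there are arbitrarily long $(\ell,n_0)$-regular codes and errors of weight $W=\Theta(N)$ such that the Tanner graph is a $(\lfloor\Lambda(p)W\rfloor,\varepsilon)$-expander and every run on this error fails.*

*Proof.* Put $\Lambda=\Lambda(p)<2$ and $u=2/(3-p)\in(2/3,1)$. Apply Lemma 4 with $D_r=\lfloor\ell/2\rfloor+r+1$, where $k$ is defined by $D_k+1=\lfloor u\ell\rfloor$. Then $0\le m\le(1-u)\ell+3$. The error is the indicator of $E$.

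We first show by induction that $x$ is always the indicator of some $E\cup B$ with $B\subseteq F$. The gains in (G1) do not depend on $B$. So during phase $\theta$ they are at most $\theta+1$ on $F\setminus B$, as they were when the phase began. If $r$ is the largest index with $F_r\not\subseteq B$, then by (G2) the gains on $E$ are at most $2D_r-\ell-2<\theta$. If $B=F$, they are at most $0$. Thus only the replacements of (G1) are ever made, and the run fails.

It remains to check the expansion. Let $0<|Z|\le\Lambda W$, $|Z\cap E|=\xi W$ and $|Z\cap F|=tW$. Put $\nu_r=D_r|Z\cap F_r|/W\in[0,1]$ and $\nu=\sum_r\nu_r$. The intervals $(D_r,D_r+\nu_r)$ are disjoint and lie below $u\ell$. Hence
$$t=\sum_r\frac{\nu_r}{D_r}\ge\sum_r\int_{D_r}^{D_r+\nu_r}\frac{dy}y\ge\int_{u\ell-\nu}^{u\ell}\frac{dy}y,$$
that is, $\nu\le u\ell(1-\mathrm e^{-t})$. It follows that
$$\frac{2e^*(Z)}{\ell W}\le\Phi(\xi,t)+\frac{3\xi}\ell,\qquad\Phi(\xi,t)=\xi\big[(1-u)\xi+2u(1-\mathrm e^{-t})\big].$$

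The tangent to $1-\mathrm e^{-t}$ at $t=\Lambda-p$ gives
$$1-\mathrm e^{-t}\le\frac p2+\Big(1-\frac p2\Big)(t-\Lambda+p).$$
Since $u(3-p)=2$, on the whole segment $\xi+t=\Lambda$, $\xi,t\ge0$, we get
$$\Phi(\xi,t)\le\xi(2p-\xi)\le p^2.$$
The ratio $\Phi/(\xi+t)$ does not decrease along rays from the origin. So $\Phi\le p^2(\xi+t)/\Lambda$ for $\xi+t\le\Lambda$. By property 4,
$$\ell|Z|-|\Gamma(Z)|\le\Big(\frac{p^2}{2\Lambda}+\frac3{2\ell}+\delta\Big)\ell|Z|.$$
This is less than $\varepsilon\ell|Z|$ for small $\delta$ and large $\ell$. ∎

**Remark 1.** No other choice of thresholds in [1, Algorithm 2] avoids this failure if $F$ is numbered before $E$. A pass with threshold $\theta$ first corrupts all symbols of $F$ with gain above $\theta$. By (G2), no symbol of $E$ then has gain above $\theta$.

**Corollary 2.** *For every $q$ and all large $\ell$ there are regular codes satisfying (1) with $W^*=\Theta(N)$ on which every run fails on some error of weight less than $0.7401W^*$.*

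*Proof.* For $p=0.82195$ we have $\Lambda(p)=1.351236\ldots$ and $2p^2=1.351203\ldots$. So Theorem 5 applies with $\varepsilon=1/4$, and $1/\Lambda(p)<0.7401$. ∎

Let $r(\varepsilon)$ be the supremum of the numbers $r$ with the following property: for all large $K$, every run on every code with a $(K,\varepsilon)$-expander Tanner graph corrects up to $rK$ errors. Here $q$ and $\ell$ are arbitrary.

**Corollary 3.** *For $0<\varepsilon\le0.19$ define $\tau\in(0,0.38)$ and $p\in(0,1)$ by*
$$\frac{\tau(2-\tau)^2}{2(3-\tau)}=\varepsilon=\frac{p^2}{2\Lambda(p)} .$$
*Then*
$$r_-:=\frac1{\tau(3-\tau)}\le r(\varepsilon)\le\frac1{\Lambda(p)}=:r_+ .$$
*In particular, $r(\varepsilon)=\frac2{9\varepsilon}-\frac19+O(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Both expressions for $\varepsilon$ are continuous and increasing, so the bounds follow from Theorems 3 and 5 by passing to the limit. Further,
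$$\varepsilon r_-=\frac{(2-\tau)^2}{2(3-\tau)^2}=\frac29\Big(1-\frac\tau3\Big)+O(\tau^2),\qquad\varepsilon r_+=\frac{p^2}{2\Lambda(p)^2}=\frac29\Big(1-\frac p6\Big)+O(p^2).$$
Substitute $\tau=3\varepsilon/2+O(\varepsilon^2)$ and $p=3\varepsilon+O(\varepsilon^2)$. ∎

## VI. Numerical results

Table I applies Corollary 1 to the codes of [1]. The values of $\omega^*$ and the earlier estimates are taken from that paper. The new entries are computed from these rounded values of $\omega^*$.

**Table I. Relative decoding radius**

| $q$ | Rate; $\ell$ | $\omega^*$ | Estimate of [1] | Corollary 1 |
|---|---|---|---|---|
| 16 | 0.25; 43 | 0.0095 | 0.0060 | 0.0070 |
| 16 | 0.5; 31 | 0.0072 | 0.0046 | 0.0053 |
| 16 | 0.75; 24 | 0.0033 | 0.0021 | 0.0024 |
| 64 | 0.25; 24 | 0.0131 | 0.0083 | 0.0096 |
| 64 | 0.5; 22 | 0.0081 | 0.0052 | 0.0060 |
| 64 | 0.75; 24 | 0.0037 | 0.0024 | 0.0027 |

Table II compares Corollary 3 with [8]. We round $r_-$ down and $r_+$ up.

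**Table II. Decoding radius on expanders, divided by $K$**

| $\varepsilon$ | Decoders of [8], $q=2$ | $r_-$ | $r_+$ |
|---|---|---|---|
| 0.05 | 4.14 | 4.32 | 4.33 |
| 0.10 | 2.00 | 2.09 | 2.10 |
| 0.15 | 1.25 | 1.33 | 1.36 |
| 0.19 | 0.99 | 1.00 | 1.04 |

The improvement holds on the whole range $\varepsilon\le0.19$. The radius in [8, Table 1], multiplied by $\varepsilon/K$, is always below $0.208$. It is at most $0.2$ for $\varepsilon\ge0.1$ and equals $0.1875$ for $\varepsilon\ge0.125$. Our $\varepsilon r_-$ decreases with $\varepsilon$. Substituting $\tau=0.17$, $0.22$ and $0.38$ shows that it exceeds $0.209$, $0.204$ and $0.191$ for $\varepsilon\le0.1$, $0.125$ and $0.19$, respectively.

Close to $\varepsilon=1/4$ the order is reversed. There the decoder of [8] reaches $0.75K$ on binary expanders, which Theorem 5 rules out for multiple threshold decoding.

## VII. Conclusion

Under condition (1) alone, for large $\ell$ and $W^*$, the worst-case radius of the decoder with all thresholds lies between $0.7363W^*$ and $0.7401W^*$ over every finite field. The lower estimate holds for all $\ell$. The constant for a single threshold tends to $1/2$. So for large $\ell$ multiple thresholds enlarge the true worst-case radius by a factor between $1.47$ and $1.49$. On expanders we found the first two terms of the worst-case radius as $\varepsilon\to0$.

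The upper estimates concern specially constructed codes and do not limit the radius of a typical random code. The exact constant under (1) remains open.
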